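\documentclass{amsart}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amssymb,amsmath,booktabs,tabularx,hyperref}
\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\dist}{dist}
\newcommand{\Hi}{\mathcal H}
\newcommand{\R}{\mathbb R}
\newcommand{\Ord}{\mathcal O}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\allowdisplaybreaks

\begin{document}
\title[Anchor selection beyond affine solution sets]{Accelerated Gradient Flow with Gradient-Memory Anchor: Sharp Selection beyond Affine Solution Sets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Izuchukwu, Obini, Yao and Zeng proposed an accelerated gradient flow in which a fraction $1-a$ of the gradient drives a moving anchor. They proved that it converges to the projection $P_S(z_0)$ of the initial anchor when the solution set $S\subset\R^d$ is affine, and asked about other solution sets. We answer this question. For every smooth convex objective with minimizers in a Hilbert space, the trajectory tends in norm to $P_S(z_0)$ as $(a,t)\to(1,\infty)$, with a dimension-free estimate. Under growth of order $q\ge2$, the limiting error is $\Ord((1-a)^{1/(2q-2)})$, and a fixed planar objective attains this order. For fixed $a<1$ in $\R^d$, selection is exact for all initial data if and only if $S$ is affine. This equivalence holds for every damping parameter $\alpha>1$. For affine $S$ with quadratic growth and $a>\frac12$, the objective values converge exponentially. We also prove the $\Ord(t^{-2})$ rate and point convergence at the endpoint $a=\frac12$, which was left open. Finally, with a fixed anchor, the nonlinear restoring--damping term alone selects a quartic projection onto an arbitrary solution set, with objective rate $o(t^{-2})$.
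\end{abstract}

\maketitle

\section{Introduction}

\subsection{Background and Motivation}
Let $F$ be convex and differentiable, with minimum value $F^\star$ and solution set $S\neq\emptyset$. For $\alpha\ge3$, the solutions of Nesterov's equation
\begin{equation}\label{NODE}
\ddot x+\frac{\alpha}{t}\dot x+\nabla F(x)=0
\end{equation}
satisfy $F(x(t))-F^\star=\Ord(t^{-2})$ \cite{SBC} and converge to a point of $S$ \cite{ACPR,JR}. These results do not say which point is reached. The usual way to prescribe the limit is to add a vanishing Tikhonov term.

Izuchukwu--Obini--Yao--Zeng \cite{IOYZ} proposed a different device. They couple the trajectory, with strength $\gamma$, to the anchor
\[
z(t)=z_0-\frac{1-a}{\alpha-1}\int_{t_0}^t s\,\nabla F(x(s))\,ds .
\]
Their main result \cite[Theorems 5.1, 5.3 and 5.4]{IOYZ} concerns $\R^d$ and the parameters $\alpha\ge3$, $\frac12<a<1$, $\gamma>0$. It states that the values converge at the rate $\Ord(t^{-2})$, that $x(t)$ converges to a minimizer, and that
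\[
S\ \text{affine}\quad\Longrightarrow\quad x(t)\to P_S(z_0).
\]
The implication rests on a conservation law. If $S$ is affine, all gradients are orthogonal to $S$, so the component of $z$ along $S$ is constant. This law fails for every other solution set, and selection in that case is the first open problem in the conclusion of \cite{IOYZ}. The energy used there does not identify the limit: in essence it shows only that the anchor does not move away from the minimizers.

We show that the anchor does control the limit for every solution set, and we determine how accurately. The reason is an exact change of variables. It turns the initial anchor into a linearized Tikhonov force, which acts until a time of order $1/(1-a)$ and then dies out exponentially.

\subsection{Main Contributions}
All results concern the flow of \cite{IOYZ}, with no added term. Write $p=P_S(z_0)$.
\begin{enumerate}
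\item[\rm(i)] \emph{General solution sets} (Theorem \ref{thm:main}). Let $\alpha\ge3$ and $\gamma>0$. In any Hilbert space, uniformly in $t$ and in $a\le 1$ bounded away from $\frac12$,
\[
\|x(t)-p\|^2+\frac{t^2}{\tau}\bigl(F(x(t))-F^\star\bigr)\le C\,\Omega(\tau),\qquad \tau=\min\Bigl\{t,\frac{t_0}{1-a}\Bigr\}.
\]
The modulus $\Omega$ is an average of the Tikhonov gap of $F$, and it always tends to zero.

\item[\rm(ii)] \emph{Sharp exponents} (Corollary \ref{cor:main} and Theorem \ref{thm:sharp}). Under growth of order $q\ge2$, the limit lies within $\Ord((1-a)^{1/(2q-2)})$ of $p$. The constant in the $t^{-2}$ rate, of order $(1-a)^{-1}$ in \cite{IOYZ}, becomes $\Ord((1-a)^{-(q-2)/(q-1)})$. Both exponents are optimal for every $q$.

\item[\rm(iii)] \emph{Exact selection} (Theorem \ref{thm:affine}). In $\R^d$, for all $\alpha>1$, $\frac12\le a<1$ and $\gamma>0$, the flow selects $p$ from all initial data if and only if $S$ is affine. If also $a>\frac12$ and the growth is quadratic, as in least squares, the values converge exponentially.

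\item[\rm(iv)] \emph{Endpoint parameters} (Theorems \ref{thm:point} and \ref{thm:quartic}). In $\R^d$, the rate and point convergence hold at $a=\frac12$, which settles \cite[Remark 5.6]{IOYZ}. For $\alpha>3$, point convergence does not require $\gamma>0$. At $a=1$ and $\gamma=0$, the nonlinear feedback selects a weighted $\ell^4$ projection onto an arbitrary $S$, with rate $o(t^{-2})$.
\end{enumerate}

\subsection{Organization}
The system and its recentered form appear in Section \ref{sec:model}. Section \ref{sec:rel} compares our results with earlier work, and Section \ref{sec:EU} treats well-posedness. The convergence and selection theorems are proved in Section \ref{sec:main}, and the lower bounds in Section \ref{sec:ex}. Section \ref{sec:con} lists what remains open. Two technical proofs are in the appendices.

\section{Model Construction}\label{sec:model}

Throughout, $\Hi$ is a real Hilbert space, $F:\Hi\to\R$ is convex and $C^1$, $\nabla F$ is Lipschitz on bounded sets, and $S=\argmin F\ne\emptyset$. The gain $D:\Hi\to\mathcal L(\Hi)$ is Lipschitz on bounded sets, has self-adjoint positive semidefinite values, and satisfies $\|D(r)\|\le m^2\|r\|^2$. By the \emph{coordinatewise setting} we mean the setting of \cite{IOYZ}:
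\[
\Hi=\R^d,\qquad D(r)=\operatorname{Diag}(m_1^2r_1^2,\dots,m_d^2r_d^2),\qquad m_i\ge0 .
\]
Let $t_0>0$, $\lambda=\alpha-1>0$, $a\in[\frac12,1]$, $\mu=2a-1$ and $\gamma,\eta\ge0$. With $r=x-z$, the flow is
\begin{equation}\label{sys}
\left\{\begin{aligned}
t\dot x&=y-\lambda(x-z),\\
\dot y&=-\mu t\nabla F(x)-\gamma y-N,\qquad N:=\frac{\eta}{t}D(r)y,\\
\dot z&=-\frac{1-a}{\lambda}\,t\nabla F(x).
\end{aligned}\right.
\end{equation}
The initial data are $x(t_0)=x_0$, $\dot x(t_0)=v_0$ and $z(t_0)=z_0$, so that $y(t_0)=y_0:=t_0v_0+\lambda(x_0-z_0)$. The primal equation reads $\ddot x+\frac\alpha t\dot x+\frac1t(\gamma y+N)+a\nabla F(x)=0$. Integrating the first line of \eqref{sys} gives
\begin{equation}\label{avg}
x(t)=\Bigl(\frac{t_1}{t}\Bigr)^{\lambda}x(t_1)+t^{-\lambda}\int_{t_1}^ts^{\lambda-1}\bigl(y(s)+\lambda z(s)\bigr)\,ds,\qquad t\ge t_1\ge t_0 .
\end{equation}

The system is invariant under translations. \emph{In the rest of this section, in Subsection \ref{sub:lyap} and in the proofs, we normalize $F^\star=0$ and $p=P_S(z_0)=0$.} Then
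\[
\ell(\xi):=\ip{z_0}{\xi}\le0\qquad\text{for all }\xi\in S .
\]
We write $s_\pm=\max\{\pm s,0\}$. The letters $c,C$ denote positive constants that may change from line to line.

We now recenter the anchor. For $a>\frac12$, put
\[
b=\frac{1-a}{\lambda\mu},\qquad h=\frac{\gamma\lambda}{a},\qquad \nu=\frac{\gamma(1-a)}{a},\qquad \theta(t)=e^{-\nu(t-t_0)},
\]
and define
\[
\zeta=z-\theta z_0,\qquad u=y+\lambda\theta z_0,\qquad g=t\nabla F(x)-h\theta z_0,\qquad J(t)=-\mu\int_{t_0}^tg(s)\,ds .
\]
We have $y+\lambda z=u+\lambda\zeta$, $\lambda(\gamma-\nu)=\mu h$, $\nu=b\mu h$ and $\zeta(t_0)=0$. Hence \eqref{sys} becomes
\begin{equation}\label{rec}
t\dot x=u-\lambda(x-\zeta),\qquad \dot u=-\mu g-\gamma u-N,\qquad \dot\zeta=-b\mu g,\qquad \zeta=bJ .
\end{equation}
This has the form of \eqref{sys}, but the anchor starts at $p$ and the objective is tilted to $F-\frac{h\theta(t)}{t}\ell$. The tilt is the linearization at $p$ of the Tikhonov term $\frac{h\theta(t)}{2t}\|\cdot-z_0\|^2$.

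We measure the effect of the tilt by the \emph{Tikhonov gap}
\[
\Delta(s):=\tfrac12\|z_0-p\|^2-\min_{\xi\in\Hi}\Bigl\{s\bigl(F(\xi)-F^\star\bigr)+\tfrac12\|\xi-z_0\|^2\Bigr\},\qquad s>0 .
\]
We say that $F$ has \emph{growth of order} $q\ge2$ if $F(\xi)-F^\star\ge c\dist(\xi,S)^q$ for all $\xi$ near $p$.

\begin{lemma}\label{lem:gap}
The function $\Delta$ is nonnegative, bounded and nonincreasing, and $\Delta(s)\to0$ as $s\to\infty$. Under growth of order $q$, $\Delta(s)\le Cs^{-1/(q-1)}$. For all $\xi\in\Hi$, $s>0$ and $\rho\in(0,1]$,
\begin{equation}\label{gap}
\ell(\xi)_+\le\rho\bigl(sF(\xi)+\|\xi\|^2\bigr)+\rho^{-1}\Delta(\rho s).
\end{equation}
\end{lemma}

\begin{proof}
We have $\Delta(s)=\max_\xi\{\ell(\xi)-\frac12\|\xi\|^2-sF(\xi)\}$. This is nonincreasing in $s$ and lies in $[0,\frac12\|z_0\|^2]$. The maximizer $\xi_s$ satisfies
\[
\Delta(s)+\tfrac12\|\xi_s\|^2+sF(\xi_s)=\ell(\xi_s)\le\|z_0\|\dist(\xi_s,S)\le\|z_0\|\,\|\xi_s\| .
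\]
Thus $\xi_s$ is bounded and $F(\xi_s)\to0$. Its weak cluster points lie in $S$, so $\limsup\ell(\xi_s)\le0$. Therefore $\Delta(s)\to0$ and $\xi_s\to0$. Under growth of order $q$, the same display gives $cs\dist(\xi_s,S)^{q-1}\le\|z_0\|$ for large $s$, and the bound on $\Delta$ follows. For \eqref{gap}, test the maximum defining $\Delta(\rho s)$ at $\rho\xi$ and use $F(\rho\xi)\le\rho F(\xi)$.
\end{proof}

\section{Relations with Existing Optimization Dynamics}\label{sec:rel}

The closest work is \cite{IOYZ}. From it we take the system, the energy in Proposition \ref{prop:lyap}(i), and the use of \eqref{avg} to pass from the anchor to the trajectory. The idea of proving point convergence by subtracting the energies of two minimizers is due to Jang--Ryu \cite{JR}; see also Bo\c t--Fadili--Nguyen \cite{BFN}. At $a=\frac12$ we regard the flow as an integrable perturbation of Nesterov's equation, in the manner of \cite{ACPR}.

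Tikhonov dynamics select exactly on every solution set. Attouch--Czarnecki \cite{AC02} proved this for the heavy ball with a nonintegrable regularization coefficient, and the case $a=1$, $\eta=0$ of \eqref{sys} is of that type. Accelerated selection was obtained with implicit Hessian damping in \cite{ACR}. For
\begin{equation}\label{tik}
\ddot x+\frac\alpha t\dot x+\nabla F(x)+\frac{c}{t^2}(x-z_0)=0,\qquad\alpha>3,
\end{equation}
Li--He--Xiao \cite{LHX} proved strong convergence to $P_S(z_0)$ with rate $o(t^{-2})$, and Shehu \cite{Shehu} proved a discrete counterpart. Like \cite{LHX}, we use the inequality $\ell\le0$ on $S$ and do not track the Tikhonov path. Gap functions related to $\Delta$, and their estimation under H\"older growth, are familiar in hierarchical minimization \cite{AC10,BCCH}.

These theorems do not apply to \eqref{sys} with $a<1$. The hidden coefficient $h\theta(t)/t$ decays exponentially, and exact selection is false in general. The same decay has a benefit: the flow can select and converge exponentially in value (Theorem \ref{thm:affine}). Equation \eqref{tik} cannot do so even for $F(\xi)=\xi^2/2$ and $z_0=1$, because of its forcing term $c/t^2$. Exponential rates under vanishing viscosity are known for strongly convex objectives when Hessian-driven damping is added \cite{WP}; system \eqref{sys} contains no Hessian.

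\begin{table}[htbp]
\centering\small
\caption{Selection results for the flow \eqref{sys}.}
\begin{tabularx}{\textwidth}{lllX}
\toprule
Result & Parameters & Solution set & Conclusion\\
\midrule
\cite[Theorem 5.4]{IOYZ} & $\alpha\ge3$, $\frac12<a<1$, $\gamma>0$ & affine, in $\R^d$ & The limit is $P_S(z_0)$.\\[0.6ex]
Theorem \ref{thm:main} & $\alpha\ge3$, $\frac12<a\le1$, $\gamma>0$ & any, in $\Hi$ & Norm estimate for $x(t)-P_S(z_0)$, sharp under growth.\\[0.6ex]
Theorem \ref{thm:affine} & $\alpha>1$, $\frac12\le a<1$, $\gamma>0$ & any, in $\R^d$ & The limit is always $P_S(z_0)$ if and only if $S$ is affine.\\[0.6ex]
Theorem \ref{thm:quartic}(ii) & $\alpha>3$, $a=1$, $\gamma=0$, $\eta m_i>0$ & any, in $\R^d$ & The limit is a quartic projection of $z_0$.\\
\bottomrule
\end{tabularx}
\end{table}

\section{Existence and Uniqueness}\label{sec:EU}

\begin{theorem}\label{thm:EU}
Let $\alpha>1$ and $\gamma,\eta\ge0$. Assume that $\frac12<a\le1$, or that $a=\frac12$ and the setting is coordinatewise. Then, for all initial data, \eqref{sys} has a unique $C^1$ solution on $[t_0,\infty)$.
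\end{theorem}

In particular, the linear-growth hypothesis on $\nabla F$ imposed at $a=\frac12$ in \cite[Proposition 4.2]{IOYZ} is unnecessary for convex $F$ with minimizers. See Appendix \ref{app:EU} for the proof.

\section{Convergence, Selection, and Restoring-Damping Effects}\label{sec:main}

\subsection{Lyapunov Estimates}\label{sub:lyap}

\begin{proposition}\label{prop:lyap}
Let $x^\star\in S$. The following statements hold on the interval of existence of a solution.
\begin{enumerate}
\item[\rm(i)] If $\frac12<a<1$, then $E_{x^\star}:=\mu t^2F(x)+\frac12\|y\|^2+\frac{\lambda}{2b}\|z-x^\star\|^2$ satisfies
\begin{equation}\label{dE}
\dot E_{x^\star}=\mu t\bigl(2F(x)-\lambda\ip{\nabla F(x)}{x-x^\star}\bigr)-\gamma\|y\|^2-\ip Ny\le\frac{(2-\lambda)_+}{t}E_{x^\star}.
\end{equation}
\item[\rm(ii)] If $a=\frac12$ and the setting is coordinatewise, then $\int\|\dot y\|\,dt\le\|y_0\|_1$, and $E_{x^\star}:=t^2F(x)+\|y+\lambda(z-x^\star)\|^2$ satisfies
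\begin{equation}\label{dEhalf}
\dot E_{x^\star}\le\frac{(2-\lambda)_+}{t}E_{x^\star}+2\|\dot y\|\sqrt{E_{x^\star}} .
\end{equation}
\item[\rm(iii)] If $\frac12<a\le1$ and $\alpha\ge3$, set
\[
\mathcal K:=\mu t^2F(x)+\tfrac12\|u\|^2+\tfrac{\lambda b}{2}\|J\|^2,\qquad \mathcal E:=\mathcal K-\mu ht\theta\,\ell(x).
\]
Then
\begin{equation}\label{dcalE}
\dot{\mathcal E}\le\mu h\theta(\lambda-1+\nu t)\,\ell(x)-\gamma\|u\|^2-\ip Nu .
\end{equation}
\end{enumerate}
In cases {\rm(i)} and {\rm(ii)},
\begin{equation}\label{crude}
E_{x^\star}(t)\le Ct^{(2-\lambda)_+},\qquad F(x(t))\le Ct^{-\min\{\lambda,2\}} .
\end{equation}
\end{proposition}

\begin{proof}
(i) The identity follows by differentiating and inserting \eqref{sys}, as in \cite[Proposition 5.1]{IOYZ}. The inequality uses $\ip{\nabla F(x)}{x-x^\star}\ge F(x)$ and $\ip Ny\ge0$.

(ii) Here $\dot y_i=-(\gamma+\eta m_i^2r_i^2/t)\,y_i$. So $y_i$ keeps its sign and $|y_i|$ is nonincreasing, which gives $\int|\dot y_i|\le|y_i(t_0)|$. The vector $\psi=y+\lambda(z-x^\star)=t\dot x+\lambda(x-x^\star)$ satisfies $\dot\psi=\dot y-\frac t2\nabla F(x)$. Hence
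\[
\dot E_{x^\star}=t\bigl(2F(x)-\lambda\ip{\nabla F(x)}{x-x^\star}\bigr)+2\ip{\psi}{\dot y},
\]
and \eqref{dEhalf} follows.

(iii) By \eqref{rec},
\begin{align*}
\dot{\mathcal E}&=2\mu tF(x)-\mu h\theta(1-\nu t)\ell(x)+\mu\ip g{t\dot x}-\ip{\mu g+\gamma u+N}{u}-\lambda\mu\ip g\zeta\\
&=2\mu tF(x)-\mu h\theta(1-\nu t)\ell(x)-\lambda\mu\ip gx-\gamma\|u\|^2-\ip Nu .
\end{align*}
Convexity gives
\begin{equation}\label{gx}
\ip gx\ge tF(x)-h\theta\,\ell(x).
\end{equation}
Since $\lambda\ge2$, we obtain \eqref{dcalE}.

Finally, \eqref{crude} follows from Gronwall's lemma, applied to $E_{x^\star}$ in (i) and to $\sqrt{1+E_{x^\star}}$ in (ii).
\end{proof}

\subsection{Convergence of Trajectories}
Case (i) below is the Hilbert-space form of \cite[Theorem 5.3]{IOYZ}. The other two cases lie outside that theorem.

\begin{theorem}[Point convergence]\label{thm:point}
Let $\alpha\ge3$ and $\eta\ge0$. In each of the following cases, $F(x(t))-F^\star=\Ord(t^{-2})$ and $x(t)$ converges weakly to a point of $S$:
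\begin{enumerate}
\item[\rm(i)] $\frac12<a<1$ and $\gamma>0$;
\item[\rm(ii)] $a=\frac12$ and $\gamma\ge0$, in the coordinatewise setting;
\item[\rm(iii)] $\frac12<a<1$, $\gamma=0$ and $\alpha>3$, in the coordinatewise setting.
\end{enumerate}
\end{theorem}

\begin{proof}
By \eqref{crude} and \eqref{avg}, the rate holds and $x,y,z$ are bounded. So all weak cluster points of $x$ lie in $S$. Let $x^\star,\tilde x$ be two of them, and put $\delta=x^\star-\tilde x$. By \eqref{dE} or \eqref{dEhalf}, the derivatives of $E_{x^\star}$ and $E_{\tilde x}$ have integrable positive parts, so both energies converge. Subtracting them, we see that $\ip z\delta$ converges in cases (i) and (iii), and that $\ip{y+\lambda z}{\delta}$ converges in case (ii).

In case (i), $y\in L^2$ by \eqref{dE}, so $t^{-\lambda}\int_{t_0}^ts^{\lambda-1}\|y\|\,ds\le t^{-1/2}\|y\|_{L^2}\to0$. Thus in cases (i) and (ii), \eqref{avg} shows that $\ip x\delta$ converges. Hence $\ip{x^\star}\delta=\ip{\tilde x}\delta$, that is, $\delta=0$.

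In case (iii), let a prime denote $t\frac{d}{dt}$, and take Lebesgue spaces with respect to $dt/t$. Put $f=\eta D(r)y$. By \eqref{dE}, $t^2F(x)\in L^1$ and $\eta m_ir_iy_i\in L^2$. Hence $f$ is bounded and belongs to $L^2$. Since $\gamma=0$,
\begin{equation}\label{log}
x''+\lambda x'+at^2\nabla F(x)+f=0 .
\end{equation}
Therefore $G=\frac12\|x'\|^2+at^2F(x)$ satisfies
\[
G'+\lambda G\le(2+\lambda)at^2F(x)+\tfrac1{2\lambda}\|f\|^2\in L^1 .
\]
It follows that $x'\to0$ and $x'\in L^2$. Now consider
\[
\chi:=r+by=(1+\lambda b)r+bx',\qquad \chi'=x'-bf .
\]
If $\eta m_i>0$, then $\lambda r_i^2=r_iy_i-r_ix_i'\in L^2$, so $\chi_i\in L^4$. As $\chi_i'$ is bounded, $\chi_i\to0$, and so $r_i\to0$. If $\eta m_i=0$, then $\chi_i-x_i$ is constant, so $z_i-\frac{\lambda b}{1+\lambda b}x_i$ converges. Thus $z-\Lambda x$ converges for a positive definite diagonal matrix $\Lambda$. Then $\ip{\Lambda x}\delta$ converges, which gives $\ip{\Lambda\delta}\delta=0$ and $\delta=0$.
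\end{proof}

\subsection{Anchor-Induced Selection on General Solution Sets}
The following is our main result. It makes no assumption on the geometry of $S$ or the growth of $F$.

\begin{theorem}[Uniform projection selection]\label{thm:main}
Let $\alpha\ge3$, $\gamma>0$, $\eta\ge0$ and $a_0\in(\frac12,1)$, and let $p=P_S(z_0)$. There are $C>0$ and $\sigma\in(0,\frac12]$ with the following property. Put
\[
\Omega(\tau):=\tau^{-1-\sigma}\Bigl(1+\int_0^\tau s^\sigma\Delta(s)\,ds\Bigr),\qquad T:=\frac{t_0}{1-a}\in(t_0,\infty] .
\]
Then, for all $a\in[a_0,1]$ and $t\ge t_0$, with $\tau=\min\{t,T\}$,
\begin{equation}\label{main}
\|x(t)-p\|^2+\bigl\|z(t)-p-\theta(t)(z_0-p)\bigr\|^2+\frac{t^2}{\tau}\bigl(F(x(t))-F^\star\bigr)\le C\,\Omega(\tau).
\end{equation}
Moreover, $\Omega(\tau)\to0$ as $\tau\to\infty$. The constants $C$ and $\sigma$ depend only on $\alpha,\gamma,\eta,m,t_0,a_0$ and on an upper bound for $\|x_0-p\|+\|v_0\|+\|z_0-p\|+F(x_0)-F^\star$.
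\end{theorem}

\begin{proof}
Lemma \ref{lem:gap} gives $\Omega(\tau)\to0$. All constants below have the stated dependence; in particular, they do not depend on $a$. The numbers $\mu$ and $h$ lie between two positive constants, $b\le C$, and $\theta(t)(1+\nu t)\le C$. If $a<1$, then $bT=t_0/(\lambda\mu)$ and $\nu T=\gamma t_0/a$, so
\begin{equation}\label{scales}
bT\le C,\qquad t\theta(t)\le CT,\qquad \int_{t_0}^\infty\theta(s)(1+\nu s)\,ds\le CT .
\end{equation}

\smallskip\noindent\textbf{Step 1: uniform boundedness.}
If $a<1$, multiplying $E_p(t)\le E_p(t_0)$ by $2b/\lambda$ gives $\|z\|\le C$. If $a=1$, then $z=z_0$. In both cases $\|\zeta\|\le C$. Since $D(r)$ is positive semidefinite,
\[
-\ip Nu=-\frac\eta t\ip{D(r)y}{y+\lambda\theta z_0}\le\frac{\eta\lambda^2}{4t}\ip{D(r)z_0}{z_0}\le\frac Ct\bigl(1+\|x\|^2\bigr).
\]
By \eqref{rec} and $\lambda\ge2$,
\begin{equation}\label{pos}
\frac d{dt}\bigl(t\|x\|^2\bigr)=(1-2\lambda)\|x\|^2+2\ip x{u+\lambda\zeta}\le-2\|x\|^2+2\|u\|^2+2\lambda^2\|\zeta\|^2 .
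\end{equation}
Choose $C_0$ so that $U:=\mathcal E+\frac\gamma2t\|x\|^2+C_0t\ge\frac\gamma4t\|x\|^2$. The last two displays and \eqref{dcalE} give
\[
\dot U\le C\|x\|-\gamma\|x\|^2+C+\frac Ct\|x\|^2\le C+\frac{C}{t^2}U .
\]
By Gronwall's lemma, $U\le Ct$. Hence $\|x\|\le C$ and $\|D(r)\|\le C$. Writing $y=u-\lambda\theta z_0$, we deduce
\[
\|N\|\le\frac Ct(\|u\|+1),\qquad -\ip Nu\le\frac Ct\|u\| .
\]
Therefore \eqref{dcalE} yields
\begin{equation}\label{E1}
\dot{\mathcal E}\le\mu h\theta(\lambda-1+\nu t)\,\ell(x)-\frac\gamma2\|u\|^2+\frac C{t^2},\qquad t\ge t_0 .
\end{equation}

\smallskip\noindent\textbf{Step 2: the range $t\le T$.}
Inequality \eqref{E1} dissipates only $u$. We add three terms to $\mathcal E$ so that the remaining variables are dissipated too. Let $w=J-u$, so that $\dot w=\gamma u+N$. Since $bt\le C$ in this range,
\[
\|\zeta\|=b\|w+u\|\le C\bigl(\|w\|/t+\|u\|\bigr).
\]
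Using \eqref{rec}, \eqref{gx}, \eqref{pos} and Young's inequality, we get
\begin{align*}
\frac d{dt}\frac{\|w\|^2}t&\le-\frac{\|w\|^2}{2t^2}+C\|u\|^2+\frac C{t^2},\\
\frac d{dt}\bigl(t\|x\|^2\bigr)&\le-2\|x\|^2+C\Bigl(\|u\|^2+\frac{\|w\|^2}{t^2}\Bigr),\\
\frac d{dt}\ip ux&=-\mu\ip gx-\ip{\gamma u+N}x+\frac1t\ip u{u-\lambda x+\lambda\zeta}\\
&\le-\mu tF(x)+\mu h\theta\,\ell(x)+C\Bigl(\|u\|^2+\frac{\|w\|^2}{t^2}+\|x\|^2+\frac1{t^2}\Bigr).
\end{align*}
Define
\begin{gather*}
V=\mathcal E+c_1\frac{\|w\|^2}t+c_2t\|x\|^2+c_3\ip ux,\qquad V_0=V+\mu ht\theta\,\ell(x),\\
Q=tF(x)+\|x\|^2+\|u\|^2+\frac{\|w\|^2}{t^2}.
\end{gather*}
Choose $c_1>0$ small, then $c_2>0$ small relative to $c_1$, and then $c_3>0$ small relative to $c_2$. With \eqref{E1}, we obtain
\[
\dot V\le-cQ+\mu h\theta(\lambda-1+\nu t+c_3)\,\ell(x)+\frac C{t^2},\qquad c\bigl(\mathcal K+t\|x\|^2\bigr)\le V_0\le CtQ .
\]
The last bound uses $b\|J\|^2\le C(\|w\|^2/t+\|u\|^2)$. Consequently, for a sufficiently small $\sigma\in(0,\frac12]$,
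\[
\dot V+\frac\sigma tV\le-\frac c2Q+\mu h\theta(\lambda-1+\nu t+c_3-\sigma)\,\ell(x)+\frac C{t^2}.
\]
The coefficient of $\ell(x)$ lies in $[0,C]$. By \eqref{gap}, with $s=t$ and a small fixed $\rho$, the right-hand side is at most $C\Delta(\rho t)+Ct^{-2}$. Multiplying by $t^\sigma$, integrating and changing variables gives
\[
V(t)\le Ct\,\Omega(t).
\]
Since $\Delta$ is nonincreasing, $\Delta(\rho s)\le(1+\sigma)\rho^{-1-\sigma}\Omega(s)$. So \eqref{gap} implies, for all $\rho\in(0,1]$ and $s>0$,
\begin{equation}\label{gap2}
\ell(\xi)_+\le\rho\bigl(sF(\xi)+\|\xi\|^2\bigr)+C_\rho\,\Omega(s).
\end{equation}
Thus $V_0\le V+C\rho V_0+C_\rho t\,\Omega(t)$, and a small $\rho$ gives $V_0\le Ct\,\Omega(t)$. Since $\mathcal E\le V+c_3|\ip ux|\le V+CV_0$, we conclude that
\begin{equation}\label{early}
\mathcal K(t)+t\|x(t)\|^2\le Ct\,\Omega(t),\qquad \mathcal E(t)\le Ct\,\Omega(t)\qquad(t\le T).
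\end{equation}
Also $\|\zeta\|^2\le\frac{2b}\lambda\mathcal K\le C\mathcal K/t$. This proves \eqref{main} for $t\le T$, and for all $t$ if $a=1$.

\smallskip\noindent\textbf{Step 3: the range $t\ge T$.}
Let $a<1$, and set
\[
R(t)=\mathcal K(t)+\frac\gamma2\int_T^t\|u\|^2\,ds,\qquad \bar R(t)=T\,\Omega(T)+\max_{[T,t]}R .
\]
By \eqref{scales}, $\|\zeta\|^2\le CR/T$. Also $TF(x)\le t^2F(x)/T\le CR/T$. Formula \eqref{avg} with $t_1=T$ gives
\[
\|x(t)\|\le\|x(T)\|+\max_{[T,t]}\|\zeta\|+t^{-1/2}\Bigl(\int_T^t\|u\|^2\,ds\Bigr)^{1/2}.
\]
Together with \eqref{early}, this shows that
\begin{equation}\label{late}
\|x(t)\|^2+\|\zeta(t)\|^2+\frac{t^2}TF(x(t))\le\frac CT\bar R(t).
\end{equation}
Integrate \eqref{E1} over $[T,t]$ and use \eqref{scales}. Then apply \eqref{early}, \eqref{gap2} with $s=T$, and \eqref{late}. Since $T\Omega(T)\ge T^{-\sigma}\ge c/T$, we find
\[
R(t)\le\mathcal E(T)+\frac CT+CT\max_{[T,t]}\ell(x)_+\le C_\rho T\,\Omega(T)+C\rho\,\bar R(t).
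\]
The right-hand side is nondecreasing in $t$. Taking $\rho$ small therefore gives $\bar R(t)\le CT\,\Omega(T)$, and \eqref{late} becomes \eqref{main}.
\end{proof}

\begin{corollary}[Selection error and rate constant]\label{cor:main}
Under the assumptions of Theorem \ref{thm:main}, fix the initial data and let $x_a$ be the trajectory with parameter $a$. For $a<1$, let $x_a^\infty\in S$ be its weak limit, and put
\[
\Gamma_a=\sup_{t\ge t_0}t^2\bigl(F(x_a(t))-F^\star\bigr).
\]
\begin{enumerate}
\item[\rm(i)] We have $\|x_a(t)-P_S(z_0)\|\to0$ as $(a,t)\to(1,\infty)$ with $a\le1$. As $a\uparrow1$,
\[
\|x_a^\infty-P_S(z_0)\|\to0,\qquad \Gamma_a=o\bigl((1-a)^{-1}\bigr).
\]
\item[\rm(ii)] If $F$ has growth of order $q\ge2$, then
\[
\|x_a(t)-P_S(z_0)\|\le C\Bigl(1-a+\frac1t\Bigr)^{\frac1{2q-2}},\quad
\|x_a^\infty-P_S(z_0)\|\le C(1-a)^{\frac1{2q-2}},\quad
\Gamma_a\le C(1-a)^{-\frac{q-2}{q-1}} .
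\]
\end{enumerate}
\end{corollary}

\begin{proof}
By \eqref{main} and weak lower semicontinuity of the norm, $\|x_a^\infty-p\|^2\le C\Omega(T)$. Also $\Gamma_a\le C\max_{t_0\le\tau\le T}\tau\Omega(\tau)=o(T)$. Under growth of order $q$, Lemma \ref{lem:gap} and $\sigma>0$ give $\Omega(\tau)\le C\tau^{-1/(q-1)}$ for $\tau\ge t_0$.
\end{proof}

Under quadratic growth, the selection error can thus be made arbitrarily small while the constant in the $t^{-2}$ rate stays bounded.

\subsection{Exact Selection and Affine Solution Sets}

\begin{theorem}[Characterization of exact selection]\label{thm:affine}
In the coordinatewise setting, let $\alpha>1$, $\frac12\le a<1$, $\gamma>0$ and $\eta\ge0$.
\begin{enumerate}
\item[\rm(i)] We have $x(t)\to P_S(z_0)$ for every $t_0>0$ and every $(x_0,v_0,z_0)$ if and only if $S$ is affine.
\item[\rm(ii)] Suppose that $S$ is affine, $a>\frac12$ and $F$ has growth of order $2$. Then there are $c>0$ and $\omega\in\R^d$ such that
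\[
F(x(t))-F^\star+\|z(t)-P_S(z_0)\|=\Ord(e^{-ct}),\qquad x(t)=P_S(z_0)+t^{1-\alpha}\omega+\Ord(e^{-ct}).
\]
\end{enumerate}
\end{theorem}

\begin{proof}
\textbf{Necessity in (i).} Take any $z_0\in S$ and any $x_0$. Every $t_1\ge t_0$ can serve as an initial time, so $P_S(z(t_1))=\lim x(t)=z_0$. Thus $\ip{z(t_1)-z_0}{\xi-z_0}\le0$ for all $\xi\in S$. Dividing by $t_1-t_0$ and letting $t_1\downarrow t_0$ gives $\ip{\nabla F(x_0)}{\xi-z_0}\ge0$. Exchanging $\xi$ and $z_0$, we see that every gradient is orthogonal to $S-S$. Hence $F$ is constant on the affine hull of $S$, which therefore equals $S$.

\smallskip\noindent\textbf{Sufficiency in (i).} With our normalization, $S$ is a linear subspace and $z_0\in S^\perp$. Write $\xi^\perp=\xi-P_S\xi$. By convexity, the linear form $\ip{\nabla F(\xi)}{\cdot}$ is bounded above on $S$, so it vanishes there \cite[Lemma 5.2]{IOYZ}. Hence $z(t)\in S^\perp$ and $F(\xi)=F(\xi^\perp)$. On the finite-dimensional space $S^\perp$, the convex function $F$ has the unique minimizer $0$. So \eqref{crude} gives $x^\perp(t)\to0$. By \eqref{avg} and an integration by parts, $P_Sx(t)\to0$ will follow from
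\begin{equation}\label{claim}
\int_{t_0}^t\|P_Sy\|\,ds=o(t).
\end{equation}
For $a=\frac12$ this is clear, since $\|y\|\le\|y_0\|e^{-\gamma(t-t_0)}$.

Let $a>\frac12$. If $\alpha<3$, the energy is no longer monotone, and we need a new bound on $N$. Put $\bar E(t)=1+\max_{[t_0,t]}E_p$. By \eqref{avg}, $\|x\|^2+\|z\|^2\le C\bar E$. The function $U=E_p+2\ip y{x^\perp}$ satisfies $U\ge\frac12E_p-C$. Since $\ip{\nabla F(x)}{x^\perp}\ge F(x)$, \eqref{dE} gives
\[
\dot U\le-\gamma\|y\|^2-\ip Ny-2\ip{\gamma y+N}{x^\perp}+\frac2t\ip y{y^\perp-\lambda x^\perp+\lambda z}.
\]
We have $2|\ip N{x^\perp}|\le\frac12\ip Ny+\frac{2\eta}t\ip{D(r)x^\perp}{x^\perp}$. Hence, for large $t$,
\[
\dot U+\tfrac12\ip Ny\le C\varepsilon(t)\Bigl(1+\frac{\bar E(t)}t\Bigr),\qquad \varepsilon(t):=\|x^\perp(t)\|^2+\frac1t\to0 .
\]
Integration gives
\[
\bar E(t)+\int_{t_0}^t\ip Ny\,ds\le Y(t):=C+C\int_{t_0}^t\varepsilon(s)\Bigl(1+\frac{\bar E(s)}s\Bigr)ds .
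\]
For large $t$ we have $t\frac d{dt}(Y/t)\le C\varepsilon-\frac12Y/t$, so $Y(t)=o(t)$. In particular $\|D(r)\|/t$ is bounded, and so $\|N\|^2\le C\ip Ny$. By Cauchy--Schwarz, $\int_{t_0}^t\|N\|\,ds=o(t)$. Finally $P_S\dot y=-\gamma P_Sy-P_SN$, and variation of constants gives
\[
\gamma\int_{t_0}^t\|P_Sy\|\,ds\le\|y_0\|+\int_{t_0}^t\|N\|\,ds .
\]
This proves \eqref{claim}.

\smallskip\noindent\textbf{Proof of (ii).} Put $\hat y=y/t$, $\hat z=z/t$, $\hat E=E_p/t^2$ and $\varrho^2=\|x^\perp\|^2+\|\hat y\|^2+\|\hat z\|^2$. Since $x^\perp\to0$, for large $t$ we have
\[
c\|x^\perp\|^2\le F(x)\le\ip{\nabla F(x)}{x^\perp}\le C\|x^\perp\|^2 .
\]
Thus $c\varrho^2\le\hat E\le C\varrho^2$. From \eqref{sys}, \eqref{dE} and the boundedness of $\|D(r)\|/t$,
\begin{gather*}
\frac d{dt}\hat E\le-\gamma\|\hat y\|^2,\qquad \frac d{dt}\ip{\hat y}{x^\perp}\le-c\|x^\perp\|^2+C\|\hat y\|\varrho,\\
-\frac d{dt}\ip{\hat z}{x^\perp}\le-\frac\lambda2\|\hat z\|^2+C\|x^\perp\|^2+C\|\hat y\|^2 .
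\end{gather*}
For small $c_1>0$, the function $I=\ip{\hat y-c_1\hat z}{x^\perp}$ therefore satisfies $\dot I\le-c\varrho^2+C\|\hat y\|^2$. For small $c_2>0$, the function $\hat E+c_2I$ is comparable to $\varrho^2$ and has derivative at most $-c\varrho^2$. Hence $x^\perp$, $y$, $z$ and $F(x)$ decay exponentially. The expansion of $x$ follows from \eqref{avg}, with $\omega=t_0^\lambda P_Sx_0+\int_{t_0}^\infty s^{\lambda-1}P_Sy\,ds$.
\end{proof}

\begin{remark}
Part (ii) covers every least-squares objective $\frac12\|Ax-\beta\|^2$, whatever the rank of $A$. For $\alpha<3$ and non-affine $S$, even boundedness can fail. Indeed, if $a=\frac12$ and $y_0=0$, then \eqref{sys} reduces to \eqref{NODE} for $F/2$. Morteza \cite[Corollary 2.2]{Mor} gives unbounded solutions of that equation, for an objective that is smooth when $\alpha\le2$.
\end{remark}

\subsection{Selection by the Restoring--Damping Term}
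In \cite{IOYZ} the nonlinear term serves to stabilize the trajectory. It also selects a minimizer when the linear feedback is switched off.

\begin{theorem}\label{thm:quartic}
In the coordinatewise setting, let $\alpha>3$, $\gamma=0$, $\eta>0$ and $m_1,\dots,m_d>0$.
\begin{enumerate}
\item[\rm(i)] If $\frac12<a<1$ and $S$ is affine, then $x(t)\to P_S(z_0)$.
\item[\rm(ii)] If $a=1$ and $S$ is arbitrary, then $F(x(t))-F^\star=o(t^{-2})$ and
\[
x(t)\to\argmin_{\xi\in S}\Phi(\xi),\qquad \Phi(\xi):=\frac\eta4\sum_{i=1}^dm_i^2(\xi_i-z_{0,i})^4 .
\]
\end{enumerate}
\end{theorem}

\begin{proof}
(i) The proof of Theorem \ref{thm:point}(iii) shows that $x-z\to0$. Since $z\in S^\perp$, the limit of $x$ lies in $S\cap S^\perp=\{0\}$.

(ii) We adapt the argument used for \eqref{tik} in \cite{LHX}. The function $\Phi$ is strictly convex and coercive. In this proof we place the origin at its unique minimizer on $S$. Put $\Psi=\Phi-\Phi(0)$, which is nonnegative on $S$, and
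\[
B(\xi):=\ip{\nabla\Phi(\xi)}\xi-\Psi(\xi)=3\eta\sum_im_i^2\xi_i^2\int_0^1s(s\xi_i-z_{0,i})^2\,ds\ge c\|\xi\|^4 .
\]
Since $z=z_0$, we have $\nabla\Phi(x)=\eta D(r)r$ and $\nabla B(x)=3\eta D(r)x$. With a prime again denoting $t\frac d{dt}$, equation \eqref{log} reads
\[
x''+\lambda x'+\eta D(r)x'+\lambda\nabla\Phi(x)+t^2\nabla F(x)=0 .
\]
Fix $k\in(2,\lambda)$, and set
\[
W=\tfrac12\|x'\|^2+t^2F(x)+\lambda\Psi(x)+k\Bigl(\ip{x'}x+\tfrac\lambda2\|x\|^2+\tfrac13B(x)\Bigr).
\]
Since $k<\lambda$, we have $W\ge c(\|x'\|^2+\|x\|^2)+t^2F(x)-\lambda\Psi(x)_-$. Differentiation and convexity give
\[
W'\le-(\lambda-k)\|x'\|^2-(k-2)t^2F(x)-k\lambda\bigl(\Psi(x)+B(x)\bigr).
\]
Hence, for all small $\varepsilon>0$ and with constants independent of $\varepsilon$,
\[
W'+\varepsilon W\le C\Psi(x)_-+C\varepsilon\|x\|^2-c\|x\|^4\le C\Psi(x)_-+C\varepsilon^2 .
\]
As $\Psi_-\le\Phi(0)$, the function $W$ is bounded above. So $x$ and $t^2F(x)$ are bounded. All cluster points of $x$ then lie in $S$, whence $\Psi(x)_-\to0$. It follows that $\limsup W\le C\varepsilon$ for every small $\varepsilon$. Therefore $x\to0$ and $t^2F(x)\to0$.
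\end{proof}

The accelerated rate at $a=1$ in \cite[Theorem 5.2]{IOYZ} requires $z_0\in S$. Part (ii) allows any anchor.

\section{An Example Attaining the Bounds}\label{sec:ex}

Fix $q\ge2$. Let $\phi\in C^2(\R)$ be convex, with $\phi=0$ on $(-\infty,1]$ and $\phi'=1$ on $[2,\infty)$. On $\R^2$, define
\begin{equation}\label{ex}
F(\xi)=(-\xi_1)_+^q+(\xi_2)_+^q+\int_0^1s^{2q-1}\phi\Bigl(\frac{\xi_2-s\xi_1}{s^2}\Bigr)ds .
\end{equation}
This function is convex, and its gradient is locally Lipschitz (Appendix \ref{app:ex}). Its solution set is the quadrant $S=\{\xi_1\ge0,\ \xi_2\le0\}$, and $F\ge c\dist(\cdot,S)^q$. The integral tilts the gradient at height $\xi_2$ by an angle of order $\sqrt{\xi_2}$. As in \cite{Mor}, one partial derivative has a fixed sign, so a horizontal drift cannot be undone.

\begin{theorem}[Optimality of the exponents]\label{thm:sharp}
In the coordinatewise setting, let $F$ be given by \eqref{ex}, and let $\alpha\ge3$, $\gamma>0$ and $\eta\ge0$. Take $x_0=z_0=(0,1)$ and $v_0=0$. Then $x_a^\infty\ne P_S(z_0)$ for every $a\in(\frac12,1)$. For $a$ close to $1$,
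\[
\|x_a^\infty-P_S(z_0)\|\ge c\,(1-a)^{\frac1{2q-2}},\qquad \Gamma_a\ge c\,(1-a)^{-\frac{q-2}{q-1}},
\]
with $c>0$ independent of $a$.
\end{theorem}

\begin{proof}
Here $p=0$, and subscripts $1,2$ denote coordinates. We have $\partial_1F\le0$ everywhere, and
\begin{align}
\partial_2F(\xi)&\le C(\xi_2)_+^{q-1}&&\text{if }\xi_1\ge0,\label{ex2}\\
-\partial_1F(\xi)&\ge c\,\xi_2^{\,q-1/2}&&\text{if }0<\xi_2\le1\text{ and }0\le\xi_1\le\sqrt{\xi_2}.\label{ex1}
\end{align}
For \eqref{ex2}, note that $0\le\phi'\le1$ and that only $s^2\le\xi_2$ contributes to the integral. For \eqref{ex1}, the argument of $\phi$ is at least $2$ when $s\le\frac12\sqrt{\xi_2}$, so $-\partial_1F\ge\int_0^{\sqrt{\xi_2}/2}s^{2q-2}\,ds$.

The function $z_1$ is bounded and nondecreasing, and it starts at $0$. Let $Z$ be its limit. By \eqref{ex1} at $x_0$, we have $Z>0$. Moreover,
\[
\dot y_1+\Bigl(\gamma+\frac{\eta m_1^2r_1^2}t\Bigr)y_1=\frac{\dot z_1}b\ge0,\qquad y_1(t_0)=0 .
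\]
So $y_1\ge0$ and $\gamma\int_{t_0}^\infty y_1\,dt\le Z/b$. By \eqref{avg}, $x_1\ge0$ and $\|x_a^\infty\|\ge\lim x_1(t)\ge Z>0$. Since $bT\ge t_0/\lambda$, the same formula gives
\begin{equation}\label{x1}
x_1(t)\le Z+\frac Z{\gamma bt}\le C_1Z\qquad(t\ge T),
\end{equation}
where $C_1$ is independent of $a$.

By Theorem \ref{thm:main}, $\sup_{t\ge T}(\|x(t)\|+|z_2(t)-\theta(t)|)\to0$ as $a\uparrow1$. Also $\theta(T)=e^{-\gamma t_0}$ and $\theta(2T)\le e^{-2\gamma t_0}$. Hence, for $a$ close to $1$, we have $x_2\le1$ on $[T,2T]$ and
\[
c\le z_2(T)-z_2(2T)=\frac{t_0}{\lambda T}\int_T^{2T}t\,\partial_2F(x)\,dt .
\]
By \eqref{ex2}, $\int_T^{2T}(x_2)_+^{q-1}\,dt\ge2c_0$ for some $c_0>0$ independent of $a$. Put
\[
\varepsilon=(c_0/T)^{1/(q-1)},\qquad A=\{t\in[T,2T]:x_2(t)\ge\varepsilon\}.
\]
Then $\int_Ax_2^{q-1}\,dt\ge c_0$. In particular $A\ne\emptyset$, so $\Gamma_a\ge T^2\varepsilon^q=cT^{(q-2)/(q-1)}$.

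It remains to show that $Z\ge c\sqrt\varepsilon$. This is clear if $C_1Z\ge\sqrt\varepsilon$. Otherwise \eqref{x1} gives $x_1\le\sqrt{x_2}$ on $A$, and \eqref{ex1} yields
\[
Z\ge\frac{t_0}{\lambda T}\int_At\,\bigl(-\partial_1F(x)\bigr)\,dt\ge c\sqrt\varepsilon\int_Ax_2^{q-1}\,dt\ge c\,c_0\sqrt\varepsilon .
\]
Since $T=t_0/(1-a)$, both bounds follow.
\end{proof}

Because $q$ is arbitrary, no positive power of $1-a$ bounds the selection error for all convex objectives.

\section{Conclusion}\label{sec:con}

The gradient-memory anchor acts as a Tikhonov force with a lifetime of order $1/(1-a)$. On an arbitrary convex solution set it selects $P_S(z_0)$ up to an error that vanishes as $a\uparrow1$, and we found the exact worst-case order of this error under H\"older growth. For fixed $a<1$ in finite dimension, the error is zero for all data precisely when $S$ is affine.

Some questions remain. We have not proved point convergence when $\alpha=3$, $\gamma=0$, $\eta>0$ and $\frac12<a<1$. We do not know whether the convergence in Theorem \ref{thm:point}(i) is always strong in infinite dimension. We have not optimized the constants in Theorem \ref{thm:main}, and we have not treated discretizations.

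\appendix

\section{Regularity of the Example}\label{app:ex}

The first two terms of \eqref{ex} have locally Lipschitz gradients because $q\ge2$. The gradient of the integrand has norm at most $\sqrt2\,s^{2q-3}$. Its Hessian has norm at most $Cs^{2q-5}\le C/s$, and it vanishes unless $1/s$ belongs to
\[
\Sigma=\{v>0:1\le\pi(v)\le2\},\qquad \pi(v)=\xi_2v^2-\xi_1v .
\]
If $\xi_2\ge0$, then $\pi(v)/v$ is nondecreasing, so the ratio of any two points of $\Sigma$ is at most $2$. If $\xi_2<0$, then $\Sigma$ is empty unless $\xi_1<0$. In that case $\pi(v)=|\xi_1|v(1-v/v_*)$ with $v_*=\xi_1/\xi_2$, and
\[
\Sigma\subset\bigl[1/|\xi_1|,\,4/|\xi_1|\bigr]\cup[v_*/2,\,v_*].
\]
In all cases $\int_\Sigma dv/v\le\log8$. So the integrals truncated to $[\varepsilon,1]$ have Hessians bounded uniformly in $\xi$ and $\varepsilon$. Their gradients converge uniformly as $\varepsilon\downarrow0$. Hence the integral in \eqref{ex} has a Lipschitz gradient.

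\section{Proof of the Existence and Uniqueness Result}\label{app:EU}

\begin{proof}[Proof of Theorem \ref{thm:EU}]
The vector field of \eqref{sys} is bounded and Lipschitz on bounded subsets of $[t_0,\infty)\times\Hi^3$. By the Cauchy--Lipschitz theorem there is a unique maximal solution, and it is global if it stays bounded on bounded time intervals. By \eqref{avg}, it suffices to bound $y$ and $z$.

For $\frac12<a<1$, the bounds follow from \eqref{crude}. For $a=\frac12$, Proposition \ref{prop:lyap}(ii) bounds $y$, and \eqref{crude} bounds $y+\lambda z$. For $a=1$ we have $z=z_0$, and $G=t^2F(x)+\frac12\|y\|^2$ satisfies
\[
\dot G\le2tF(x)-\lambda t\ip{\nabla F(x)}{x-z_0}\le\frac2tG+\lambda tF(z_0).
\]
Gronwall's lemma then bounds $y$ on bounded intervals.
\end{proof}

\end{document}
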